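# Sharp condition-number thresholds for conjugate gradient methods with Andrei's acceleration scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many conjugate gradient algorithms multiply the Wolfe step by a secant factor and accept the new point without testing it. We determine when this acceleration scheme, due to Andrei, preserves global convergence. Consider uniformly convex functions with Lipschitz gradient and condition number at most $\kappa$, and Wolfe parameters $0<\rho<\sigma<1$. All methods with gradient-related directions converge on this class, for all Wolfe steps, if and only if $\kappa\le 1+\sigma^{-2}$. Necessity holds in three variables, even for three-term directions with sufficient descent and Dai–Liao conjugacy. If $\kappa\ge 1+(1+2\sigma)/(\sigma-\rho)^2$, or if $\sigma>1/2$ and $\kappa\ge 2\sigma/(2\sigma-1)$, a single univariate function makes every descent method cycle under suitable strong Wolfe steps. The last bound is exact for $\sigma\ge 3/4$. Failure also occurs with standard trial steps on open sets of starting points. In particular, the convergence theorem published for the NACG method of Chen, Cao and Yang is false as stated.

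**Keywords:** Conjugate gradient; Acceleration scheme; Wolfe line search; Dai–Liao conjugacy condition; Global convergence

## 1 Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. For iterates $x_k$ write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Three-term conjugate gradient methods search along

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k. \tag{2}$$

The coefficients are usually chosen with two aims. One is the Dai–Liao conjugacy condition [8],

$$d_{k+1}^{\mathrm T}y_k=-t\,g_{k+1}^{\mathrm T}s_k,\qquad t>0. \tag{3}$$

The other is that the directions be *gradient related*, meaning that for some constants $C_1,C_2>0$

$$g_k^{\mathrm T}d_k\le -C_1\|g_k\|^2,\qquad \|d_k\|\le C_2\|g_k\|. \tag{4}$$

The first inequality in (4) is the sufficient descent condition.

The line search produces a point $z_k=x_k+\alpha_kd_k$ satisfying the Wolfe conditions [16],

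$$f(z_k)-f(x_k)\le\rho\alpha_kg_k^{\mathrm T}d_k, \tag{5}$$

$$g(z_k)^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k, \tag{6}$$

where $0<\rho<\sigma<1$ throughout. The strong Wolfe conditions also require $|g(z_k)^{\mathrm T}d_k|\le\sigma|g_k^{\mathrm T}d_k|$.

Andrei [1, 2] proposed to take as the next iterate not $z_k$ but

$$x_{k+1}=x_k+\xi_k\alpha_kd_k,\qquad \xi_k=\frac{-g_k^{\mathrm T}d_k}{(g(z_k)-g_k)^{\mathrm T}d_k}. \tag{7}$$

This *acceleration scheme* makes the line search exact on convex quadratics. It is part of THREECG [3], TTCG [4] and many algorithms in the monograph [5]. Chen, Cao and Yang [7] use it in their NACG method and state that NACG converges on every uniformly convex function with Lipschitz gradient [7, Theorem 3.1]. Their proof rests on Zoutendijk's condition [17], which needs a decrease of $f$ at $x_{k+1}$. The line search, however, controls only $z_k$.

Untested secant steps are known to be risky in other settings. Burdakov, Dai and Huang [6] gave a strongly convex function on which the Barzilai–Borwein method cycles. Karimi and Vavasis [11] use one secant step as their whole line search, note that it may be poor on nonquadratic functions, and guard it with a progress test. Neither work has a Wolfe search before the secant step. The worst-case analysis of Das Gupta et al. [9] assumes exact line searches. To our knowledge, it has not been determined how much protection (5) and (6) give to (7).

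We answer this question in terms of the condition number $\kappa$ of $f$. Put

$$\kappa_1=1+\frac1{\sigma^2},\qquad \kappa_2=\min\Big\{1+\frac{1+2\sigma}{(\sigma-\rho)^2},\ \frac{2\sigma}{2\sigma-1}\Big\}, \tag{8}$$

where the second entry of the minimum is omitted if $\sigma\le1/2$. For uniformly convex functions with Lipschitz gradient we prove the following.

- If $\kappa\le\kappa_1$, every method satisfying (4) converges linearly, whatever Wolfe steps are taken (Theorem 3.1).
- If $\kappa>\kappa_1$, some run satisfying (2)–(4) and the strong Wolfe conditions ends in a cycle (Theorem 3.2).
- If $\kappa\ge\kappa_2$, there are a univariate function and strong Wolfe steps for which every descent method cycles (Theorem 3.3).
- If $\sigma\ge3/4$ and $\kappa<\kappa_2$, the choice $d_k=-g_k$ converges linearly (Theorem 3.4).

Thus $\kappa_1$ is the exact limit up to which *all* gradient-related methods are safe. For $\sigma\ge3/4$, $\kappa_2$ is the exact limit below which *some* method is safe. Table 1 shows that the two numbers are close for common parameters, so no direction formula can gain much.

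**Table 1** The two bounds for $\rho=10^{-4}$ (rounded)

| $\sigma$ | 0.9 | 0.8 | 0.1 | 0.01 |
|---|---|---|---|---|
| $\kappa_1$ | 2.235 | 2.563 | 101 | 10001 |
| $\kappa_2$ | 2.250 | 2.667 | 121.2 | 10408 |

Our constructions borrow two ideas from work on the heavy-ball method: cycles on piecewise quadratics [12] and cycles on regular polygons [10]. Potentials of the form $f-\eta\|g\|^2$ appear in the analysis of optimal gradient methods [15].

Section 2 states the algorithm and its elementary properties. Section 3 proves the four results above. Section 4 exhibits failures with standard trial steps, including one on a regularized logistic loss. Section 5 gives conclusions.

## 2 The accelerated method

In this section we state the scheme with the direction rule left open, and then specialize to NACG. Define the slope ratio

$$\theta_k=\frac{g(z_k)^{\mathrm T}d_k}{g_k^{\mathrm T}d_k}.$$

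Condition (6) says $\theta_k\le\sigma$, and its strong form says $|\theta_k|\le\sigma$. Hence $\xi_k=1/(1-\theta_k)$ is always defined and positive, and

$$z_k=x_k+(1-\theta_k)s_k. \tag{9}$$

**Algorithm 1**

Step 0. Choose $x_0\in\mathbb R^n$. Set $d_0=-g_0$ and $k=0$.

Step 1. If $g_k=0$, stop.

Step 2. Find $\alpha_k>0$ satisfying (5) and (6), and compute $\theta_k$.

Step 3. Set $x_{k+1}=x_k+\alpha_kd_k/(1-\theta_k)$.

Step 4. Unless $g_{k+1}=0$, choose a descent direction $d_{k+1}$. Increase $k$ by one and return to Step 1.

Step 3 agrees with Step 3 of [7], where the symbol $y_k$ in the definition of $\bar b_k$ is a misprint for the vector $y_z$ defined just before it. THREECG and TTCG also apply Powell's test [14], which resets $d_{k+1}=-g_{k+1}$ when

$$|g_{k+1}^{\mathrm T}g_k|>0.2\|g_{k+1}\|^2. \tag{10}$$

The NACG direction can be written as

$$d_{k+1}=-\big[(1-\tau_k)I+\tau_kP_k^{\mathrm T}P_k\big]g_{k+1},\qquad P_k=I-\frac{y_ks_k^{\mathrm T}}{y_k^{\mathrm T}s_k}, \tag{11}$$

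where

$$\tau_k=\begin{cases}1-\dfrac{s_k^{\mathrm T}g_{k+1}}{y_k^{\mathrm T}g_{k+1}},&\text{if } 0<\dfrac{s_k^{\mathrm T}g_{k+1}}{y_k^{\mathrm T}g_{k+1}}<2,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{12}$$

**Lemma 2.1** *Suppose that $f$ is convex.*

(a) *If $\alpha_k$ satisfies (5) and $\theta_k\le0$, then $f(x_{k+1})-f(x_k)\le\rho g_k^{\mathrm T}s_k$.*

(b) *Any $\alpha_k>0$ with $\rho\le\theta_k\le\sigma$ satisfies the strong Wolfe conditions.*

*Proof* In (a) we have $0<\xi_k\le1$, so convexity gives $f(x_{k+1})-f(x_k)\le\xi_k(f(z_k)-f(x_k))$, and (5) applies. In (b), convexity gives

$$f(z_k)-f(x_k)\le\alpha_kg(z_k)^{\mathrm T}d_k=\theta_k\alpha_kg_k^{\mathrm T}d_k\le\rho\alpha_kg_k^{\mathrm T}d_k.\qquad\square$$

The descent estimate in [7, Lemma 2.1] has a constant that depends on $k$, and its derivation needs $\tau_k\ge0$. We use the following estimate instead.

**Lemma 2.2** *Suppose that $0<\mu\le L<(3+2\sqrt2)\mu$ and that for all $k$*

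$$\|y_k\|^2+\mu L\|s_k\|^2\le(\mu+L)\,y_k^{\mathrm T}s_k. \tag{13}$$

*Then the NACG directions satisfy (4) with constants depending only on $\mu$ and $L$.*

*Proof* We drop indices and write $g=g_{k+1}$, $d=d_{k+1}$. The matrix $P$ is complementary to a rank-one projector, so (13) gives

$$\|P\|\le\frac{\|s\|\|y\|}{y^{\mathrm T}s}\le M:=\frac{\mu+L}{2\sqrt{\mu L}},\qquad 1\le M^2<2.$$

Hence $\|d\|\le4\|g\|$. Also

$$-g^{\mathrm T}d=(1-\tau)\|g\|^2+\tau\|Pg\|^2.$$

If $-1<\tau\le0$, this is at least $(2-M^2)\|g\|^2$. If $0<\tau<1$ and $\|Pg\|\ge\|g\|/2$, it is at least $\|g\|^2/4$. In the remaining case, $\|y\||s^{\mathrm T}g|/y^{\mathrm T}s=\|g-Pg\|\ge\|g\|/2$. Therefore

$$1-\tau=\frac{|s^{\mathrm T}g|}{|y^{\mathrm T}g|}\ge\frac{y^{\mathrm T}s}{2\|y\|^2}\ge\frac1{2(\mu+L)},$$

and the conclusion follows from $-g^{\mathrm T}d\ge(1-\tau)\|g\|^2$. □

## 3 Convergence analysis

In this section we work under the following assumptions.

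**Assumption (i)** There is $\mu>0$ such that $(g(x)-g(x'))^{\mathrm T}(x-x')\ge\mu\|x-x'\|^2$ for all $x,x'\in\mathbb R^n$.

**Assumption (ii)** There is $L>\mu$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$.

Let $\mathcal F_\kappa$ be the class of functions satisfying both with $L/\mu\le\kappa$. Denote the minimizer by $x^*$ and the minimum by $f^*$.

Multiplying $f$ by a positive constant changes neither (5)–(7) nor the angle between $d_k$ and $g_k$. In the convergence proofs we therefore take $\mu=1$ and put $K=L-1$. Then $h(x)=f(x)-\frac12\|x\|^2$ is convex with $K$-Lipschitz gradient, and [13, Theorem 2.1.5] gives

$$h(x')\ge h(x)+\nabla h(x)^{\mathrm T}(x'-x)+\frac1{2K}\|\nabla h(x')-\nabla h(x)\|^2. \tag{14}$$

Adding (14) to the same inequality with $x$ and $x'$ exchanged yields (13).

Let $c_k\in[1,L]$ be the mean curvature of $f$ on the segment from $x_k$ to $z_k$. By (9),

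$$(\theta_k-1)g_k^{\mathrm T}s_k=(g(z_k)-g_k)^{\mathrm T}s_k=c_k(1-\theta_k)\|s_k\|^2,$$

and so

$$g_k^{\mathrm T}s_k=-c_k\|s_k\|^2. \tag{15}$$

The next lemma treats the steps that go beyond $z_k$.

**Lemma 3.1** *Suppose that the assumptions hold with $\mu=1$, and that $\theta_k>0$. Put $w_k=y_k-(1+K\theta_k)s_k$. Then*

$$f(x_k)-f(x_{k+1})\ge\Big[\frac{1-K\theta_k^2}{2}+\theta_k(c_k-1)\Big]\|s_k\|^2+\frac{\|w_k\|^2}{4K}. \tag{16}$$

*Proof* Write $s,\theta,c$ for $s_k,\theta_k,c_k$. Let $u=\nabla h(z_k)-\nabla h(x_k)$ and $v=\nabla h(x_{k+1})-\nabla h(z_k)$. Apply (14) with $(x,x')=(z_k,x_k)$ and with $(x,x')=(x_{k+1},z_k)$, and add. By (9),

$$h(x_{k+1})-h(x_k)\le\nabla h(x_k)^{\mathrm T}s+u^{\mathrm T}s+\theta v^{\mathrm T}s-\frac{\|u\|^2+\|v\|^2}{2K}.$$

Here $u^{\mathrm T}s=(c-1)(1-\theta)\|s\|^2$. Returning to $f$, using (15) and completing the square in $v$, we obtain

$$f(x_{k+1})-f(x_k)\le\Big[-\frac12-\theta(c-1)+\frac{K\theta^2}2\Big]\|s\|^2-\frac{\|u\|^2+\|v-K\theta s\|^2}{2K}.$$

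Since $w_k=u+(v-K\theta s)$, inequality (16) follows. □

For $\kappa<\kappa_1$, Lemmas 2.1 and 3.1 give a decrease at every step. At $\kappa=\kappa_1$ the decrease can vanish, but then the gradient norm must grow. We exploit this to include the endpoint.

**Theorem 3.1** *Suppose that $f\in\mathcal F_\kappa$ with $\kappa\le1+\sigma^{-2}$. Let $\{x_k\}$ be generated by Algorithm 1 with directions satisfying (4). Then*

$$f(x_k)-f^*\le2q^k\big(f(x_0)-f^*\big),$$

*where $q<1$ depends only on $\rho$, $\sigma$ and $C_1/C_2$.*

*Proof* Take $\mu=1$ and enlarge $L$ so that $K=\sigma^{-2}$. Put $\delta=C_1/C_2$. By (4) and (15), $\|g_k\|\le L\|s_k\|/\delta$. Define

$$D_k=\frac{f(x_k)-f(x_{k+1})}{\|s_k\|^2},\qquad E_k=\frac{\|g_{k+1}\|^2-\|g_k\|^2}{\|s_k\|^2}.$$

Then $|E_k|\le C:=2L^2/\delta+L^2$.

If $\theta_k\le0$, Lemma 2.1(a) and (15) give $D_k\ge\rho$. If $\theta_k>0$, Lemma 3.1 gives

$$D_k\ge\frac12\Big(1-\frac{\theta_k^2}{\sigma^2}\Big)+\theta_k(c_k-1)+\frac{\sigma^2\|w_k\|^2}{4\|s_k\|^2},$$

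and all three terms are nonnegative. Thus $D_k\ge0$ always. Moreover, a small $D_k$ forces $\theta_k$ to be near $\sigma$, $c_k$ near $1$, and $\|w_k\|/\|s_k\|$ near $0$. By (15),

$$E_k=(1+K\theta_k)(1+K\theta_k-2c_k)+\frac{2\big(g_k+(1+K\theta_k)s_k\big)^{\mathrm T}w_k+\|w_k\|^2}{\|s_k\|^2},$$

so $E_k$ is then near $\sigma^{-2}-1>0$. Hence there are $\bar D,\bar E>0$, depending only on $\rho,\sigma,\delta$, such that $D_k<\bar D$ implies $E_k\ge\bar E$.

Set $\eta=\min\{1/(4L),\bar D/(2C)\}$ and $V_k=f(x_k)-f^*-\eta\|g_k\|^2$. Then

$$V_k-V_{k+1}=(D_k+\eta E_k)\|s_k\|^2\ge\min\{\bar D/2,\eta\bar E\}\|s_k\|^2.$$

The standard bounds $2(f-f^*)\le\|g\|^2\le2L(f-f^*)$ give

$$\tfrac12\big(f(x_k)-f^*\big)\le V_k\le f(x_k)-f^*\le\frac{L^2}{2\delta^2}\|s_k\|^2.$$

Therefore $V_{k+1}\le qV_k$ for a fixed $q<1$, which proves the theorem. □

By Lemma 2.2, Theorem 3.1 applies to NACG when, in addition, $\kappa<3+2\sqrt2$. For the value $\sigma=0.8$ used in [7], NACG therefore converges linearly whenever $\kappa\le41/16$.

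We next show that $\kappa_1$ cannot be increased, even if the three-term form and conjugacy are imposed.

**Theorem 3.2** *Let $\kappa>1+\sigma^{-2}$ and $t>0$. There are $f\in\mathcal F_\kappa\cap C^\infty(\mathbb R^3)$ and a run of Algorithm 1 with the following properties. The directions satisfy (2), (3) and (4), every $\alpha_k$ satisfies the strong Wolfe conditions, and the iterates are eventually periodic with nonzero gradients.*

*Proof* We construct points $x_k$, vectors $g_k$ with $g_k^{\mathrm T}s_k<0$, and a function $f$ such that, with $z_k=x_k+(1-\sigma)s_k$,

$$\nabla f(x_k)=g_k,\qquad \nabla f(z_k)^{\mathrm T}s_k=\sigma g_k^{\mathrm T}s_k,\qquad f(z_k)-f(x_k)=\tfrac12(1-\sigma^2)g_k^{\mathrm T}s_k. \tag{17}$$

If $d_k$ is a positive multiple of $s_k$, then $z_k$ is a strong Wolfe point by Lemma 2.1(b), and Step 3 returns $x_{k+1}$ by (9).

We shall use *local corrections*: adding an affine function times a smooth cutoff supported in a ball of radius $r$. Such a correction can change the value at the centre by any amount up to $\varepsilon r^2$ and the gradient by any vector of norm up to $\varepsilon r$. It changes the Hessian by $O(\varepsilon)$.

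*Part 1: a periodic profile.* Fix $K'$ with $\sigma^{-2}<K'<\kappa-1$. Choose a smooth function $H$, vanishing on $(-\infty,1-\sigma]$, such that

$$0\le H''\le K',\qquad \operatorname{supp}H''\subset(1-\sigma,1),\qquad H(1)=\tfrac12,\qquad H'(1)>1.$$

This is possible because the choice $H''=\sigma^{-2}$ on $(1-\sigma,1)$ gives $H(1)=\frac12$ and $H'(1)=1/\sigma$, and we may smooth and slightly rescale it.

Put $p(u)=\frac12u^2-u+H(u)$ and $m=1+H'(1)$, so that $2<m\le1+K'$. On $[0,1]$ define

$$\psi(u)=p(u)+\tfrac m2u(1-u).$$

At both endpoints $\psi=0$ and $\psi'=m/2-1$, and near them $\psi''=1-m$. So $\psi$ extends to a smooth function of period $1$, with $1\le m+\psi''\le1+K'$.

*Part 2: the cycle.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and write $x=(re^{i\varphi},\zeta)$. Take $0<A<B$ with $A^2+B^2=1$, and a large even integer $N$. Set

$$\vartheta=\frac{2\pi}N,\qquad R=\frac{A}{2\sin(\vartheta/2)},\qquad \zeta_k=(-1)^{k+1}\frac B2,\qquad x_k=(Re^{ik\vartheta},\zeta_k).$$

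Then $\|s_k\|=1$, $x_k^{\mathrm T}s_k=-\frac12$ and $s_{k+1}^{\mathrm T}s_k\le A^2-B^2<0$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ near $1$ and supported in a short interval about $1$. Define

$$u_\pm=\frac12\Big[\frac\varphi\vartheta\pm\Big(\frac\zeta B+\frac12\Big)\Big],\qquad \hat f(x)=\frac m2\|x\|^2+\chi(r/R)\big[\psi(u_+)+\psi(u_-)\big].$$

Increasing $\varphi$ by $2\pi$ increases $u_\pm$ by the integer $N/2$, so $\hat f$ is well defined and smooth. For fixed $A$, $B$ and $\chi$,

$$\nabla^2\hat f=mI+\chi\sum_\pm\psi''(u_\pm)\nabla u_\pm\nabla u_\pm^{\mathrm T}+O(1/N),\qquad \nabla u_\pm=\frac{e_\varphi}{2r\vartheta}\pm\frac{e_\zeta}{2B},$$

where $e_\varphi$ and $e_\zeta$ are the unit coordinate vectors.

If $\nabla u_+$ and $\nabla u_-$ were orthonormal, the main term would have its eigenvalues in $[1,1+K']$. Since $R\vartheta\to A$, these vectors are as close to orthonormal as we wish on the support of $\chi(r/R)$, provided that $A$ and $B$ are near $1/\sqrt2$, the support of $\chi$ is short and $N$ is large. We may therefore fix $A$, $B$ and $\chi$ so that, for all large $N$, the eigenvalues of $\nabla^2\hat f$ lie in a fixed interval $[\mu',L']\subset(0,\infty)$ with $L'/\mu'<\kappa$.

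Both $u_+$ and $u_-$ are integers at $x_k$. Along $x_k+us_k$, $0\le u\le1$, one of them increases by $u$ and the other is constant, up to errors $O(1/N)$ in $C^1[0,1]$. Also $\|x_k+us_k\|^2=\|x_k\|^2-u(1-u)$. Consequently

$$\hat f(x_k+us_k)=\hat f(x_k)+p(u)+O(1/N)\quad\text{in }C^1[0,1],$$

and $\nabla\hat f(x_k)=mx_k+(m/2-1)e_\varphi/(R\vartheta)$. Now prescribe

$$g_k=\big((m+i\gamma)Re^{ik\vartheta},\ (m+\vartheta)\zeta_k\big),\qquad \gamma=\frac{m/2-1+\vartheta B^2/2}{R^2\sin\vartheta}.$$

Then $0<\gamma=O(1/N)$, $g_k^{\mathrm T}s_k=-1$ and $g_k-\nabla\hat f(x_k)=O(1/N)$. Thus $\hat f$ satisfies (17) up to errors $O(1/N)$.

The $2N$ points $x_k,z_k$ are separated by a distance independent of $N$. Local corrections on disjoint balls therefore give a smooth $f$ that satisfies (17) exactly. For large $N$ its condition number is still less than $\kappa$.

*Part 3: the directions.* We seek real numbers $\lambda,\beta,\nu$ with

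$$s_{k+1}=-\lambda g_{k+1}+\beta s_k+(\nu+\lambda/2)y_k. \tag{18}$$

Put $T=\frac12\cot(\vartheta/2)$. In the complex component, $s_{k+1}$, $y_k$ and $g_{k+1}$ equal $s_k$ times $e^{i\vartheta}$, $m+i\gamma$ and $(m+i\gamma)(\frac12-iT)$, respectively. In the real component the factors are $-1$, $m+\vartheta$ and $(m+\vartheta)/2$. So (18) reads

$$e^{i\vartheta}=(i\lambda T+\nu)(m+i\gamma)+\beta,\qquad -1=\nu(m+\vartheta)+\beta.$$

Eliminating $\beta$ leaves

$$1+\cos\vartheta=-\lambda T\gamma-\nu\vartheta,\qquad \sin\vartheta=\lambda Tm+\nu\gamma.$$

For large $N$ we have $m\vartheta>\gamma^2$, so this system has a unique solution, and

$$\lambda=\frac{\gamma(1+\cos\vartheta)+\vartheta\sin\vartheta}{T(m\vartheta-\gamma^2)}>0.$$

Hence the descent directions $d_k=s_k/\lambda$ obey the recurrence in (2).

Since $y_k=ms_k+O(1/N)$, for large $N$ we also have $d_{k+1}^{\mathrm T}y_k<0$ and $g_{k+1}^{\mathrm T}s_k=m-1+O(1/N)>0$. By symmetry neither number depends on $k$. So (3) holds with some constant $t_0>0$ in place of $t$. We now fix $N$.

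*Part 4: a steepest descent start.* We prepend two steps. Let $\Lambda$ be large. Since $d_0$ is not parallel to $g_0$, there is a vector $s_{-1}\perp g_0$ of length $\Lambda$ with $m\,s_{-1}^{\mathrm T}d_0=-(d_0+g_0)^{\mathrm T}d_0$. Put

$$x_{-1}=x_0-s_{-1},\qquad g_{-1}=-d_0-ms_{-1}.$$

Then $d_0=-g_0-ms_{-1}+y_{-1}$ and $d_0^{\mathrm T}y_{-1}=0=g_0^{\mathrm T}s_{-1}$.

Let $d_{-1}$ be the positive multiple of $s_{-1}$ with $g_{-1}^{\mathrm T}d_{-1}=-\|g_{-1}\|^2$, and put $e=d_{-1}+g_{-1}$. Then $e\perp g_{-1}$, and $\|e\|\to\|d_0\|$ as $\Lambda\to\infty$. Define

$$d_{-2}=-g_{-2}=\frac{\|g_{-1}\|^2}{\|e\|^2}\,e,\qquad s_{-2}=\frac{d_{-2}}m,\qquad x_{-2}=x_{-1}-s_{-2}.$$

Then $d_{-1}+g_{-1}$ is a multiple of $s_{-2}$, and $d_{-1}^{\mathrm T}y_{-2}=0=g_{-1}^{\mathrm T}s_{-2}$. So (2) and (3) hold for the sequence that starts at index $-2$.

It remains to enforce (17) for $k=-1,-2$. Put $r_k=\|s_k\|$. Then $r_{-1}=\Lambda$ and $r_{-2}$ has exact order $\Lambda^2$. Up to errors $O(r_k/\Lambda)$, the vectors $x_k$, $z_k$ and $g_k$ equal $-s_k$, $-\sigma s_k$ and $-ms_k$. The function $f-\frac m2\|\cdot\|^2$ and its gradient are bounded. Hence the first equation of (17) holds up to $O(r_k/\Lambda)$, and the other two hold up to $O(r_k^2/\Lambda)$.

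Four local corrections, on disjoint balls of radii proportional to $r_k$ that avoid the cycle, remove these errors. They change the Hessian by $O(1/\Lambda)$, so $f\in\mathcal F_\kappa$ for large $\Lambda$.

Finally, multiply $f$ and all directions by $t/t_0$, and shift the indices by two. Then (2) and (3) hold with the given $t$. Only finitely many pairs $(g_k,d_k)$ occur, so (4) holds as well. □

*Remark 3.1* By (17), the values and slopes at $x_k$ and $z_k$ are those of a convex parabola minimized at $x_{k+1}$. Theorem 3.2 therefore holds for every correction that uses only these data and is exact on parabolas, such as quadratic or cubic interpolation. No such untested correction has a larger threshold than (7).

The directions in Theorem 3.2 were constructed together with the function. The next result holds for every direction formula.

**Theorem 3.3** *Let $\kappa\ge\kappa_2$. There is a function $\phi\in\mathcal F_\kappa$ of one variable such that Algorithm 1, started at $0$ with any descent directions and suitable strong Wolfe steps, generates $0,1,0,1,\dots$. If $\kappa>\kappa_2$, then $\phi$ can be taken in $C^\infty$.*

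*Proof* In one variable a descent direction is unique up to a positive factor, so it suffices to specify the points $z_k$. We take

$$\phi(u)=\tfrac12u^2-u+H(u),$$

where $H=0$ on $(-\infty,1-\sigma]$ and $0\le H''\le\kappa-1$. From $x_k=0$, choose $z_k=1-\sigma$. Then $\theta_k=\sigma$, so Lemma 2.1(b) applies and $x_{k+1}=1$. It remains to arrange the return from $1$ to $0$.

*Case 1: $\sigma>1/2$ and $\kappa\ge2\sigma/(2\sigma-1)$.* Let $H''=1/(2\sigma-1)$ on $(1-\sigma,\sigma)$ and $H''=0$ elsewhere. Then $\phi'(u)=u$ for $u\ge\sigma$. From $x_k=1$, choose $z_k=\sigma$. Again $\theta_k=\sigma$, and $x_{k+1}=0$. If the bound on $\kappa$ is strict, we may instead take $H''$ smooth, supported in $(1-\sigma,\sigma)$ and with integral $1$.

*Case 2: $\kappa\ge1+(1+2\sigma)/\Delta^2$, where $\Delta=\sigma-\rho$.* Let $H''=(1+2\sigma)/\Delta^2$ on $(1-\sigma,1-\rho)$ and $H''=0$ elsewhere. Put

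$$G=\phi'(1)=\frac{1+2\sigma}\Delta,\qquad w=\frac1{G-1}=\frac{\Delta}{1+\sigma+\rho}.$$

Then $H(1)=G(\sigma+\rho)/2$ and $Gw=1+w$. From $x_k=1$, choose $z_k=-w$. We get $\theta_k=-(1+w)/G=-w$, so $|\theta_k|<\sigma$ and $x_{k+1}=0$. Condition (5) holds strictly, because

$$\phi(1)-\phi(-w)-\rho G(1+w)=\frac G2\big[\Delta-w(1+w+2\rho)\big]=\frac{Gw}2(\Delta-w)>0.$$

Shifting $H''$ slightly to the right and mollifying it preserves $G$ and this strict inequality. So $\phi$ can be taken smooth. □

In $n$ variables, the function $\phi(u_1)+\frac12\sum_{i\ge2}u_i^2$ gives the same cycle for every descent method whose directions lie in the span of the gradients met so far. This includes all descent methods of the form (2). On this example the NACG direction is $-(1-\tau_k)g_{k+1}$, which is a descent direction. Thus NACG with $\sigma=0.8$ can cycle as soon as $\kappa\ge8/3$.

We finally show that $\kappa_2$ cannot be decreased when $\sigma\ge3/4$.

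**Theorem 3.4** *Suppose that $f\in\mathcal F_\kappa$ with $\kappa\le3$ and $\sigma(1-1/\kappa)<1/2$. Then Algorithm 1 with $d_k=-g_k$ satisfies $\|x_{k+1}-x^*\|\le q\|x_k-x^*\|$, where $q<1$ depends only on $\kappa$ and $\sigma$. For $\sigma\ge3/4$, the two conditions on $\kappa$ are equivalent to $\kappa<\kappa_2$.*

*Proof* For $\sigma\ge3/4$ we have $\kappa_2=2\sigma/(2\sigma-1)\le3$, which gives the last assertion.

Take $\mu=1$ and $L=\kappa$, and put $\omega=K/L$. Then $\omega\le2/3$ and $\sigma\omega<1/2$. Fix $k$. Replacing $f(x)$ by $\lambda^2f(x/\lambda)$ preserves $\mu$ and $L$, so we may assume $\|g_k\|=1$. Define $b$ and $v$ by

$$\|s_k\|=1-b,\qquad g_k^{\mathrm T}(x_k-x^*)=1-v.$$

Both left-hand sides lie in $[1/L,1]$, so $b,v\in[0,\omega]$. Moreover,

$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-(1-b)(1+b-2v). \tag{19}$$

We shall prove that $1+b-2v>0$.

Let $\phi(u)=f(x_k-ug_k)$, and define $Q\ge0$ by $Q^2=2(\phi(0)-\min\phi)$. Apply (14) with $(x,x')=(x_k,x^*)$, and bound each squared norm below by the square of its component along $g_k$. This gives

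$$Q^2\le2\big(f(x_k)-f^*\big)\le2(1-v)-(1-v)^2-\frac{v^2}K=1-\frac{v^2}\omega. \tag{20}$$

Next let $a\ge0$ be any point with $\phi'(a)=-\theta\le0$, and put $e=1-\theta-a\in[0,1]$. Inequality (14), applied to $\phi$, gives

$$\phi(0)-\phi(a)\ge\theta a+\frac{a^2}2+\frac{e^2}{2K}.$$

Also $\phi(a)-\min\phi\ge\theta^2/(2L)$. Adding these, we find $Q^2\ge1-2e+e^2/\omega-\omega\theta^2$. With (20) this yields

$$v^2\le\omega^2\theta^2+2\omega e-e^2. \tag{21}$$

Suppose now that $2v\ge1+b$. Then $\omega\ge1/2$.

*Case 1: $\theta_k\ge0$.* Take $a=\alpha_k=(1-\theta_k)(1-b)$, so that $e=(1-\theta_k)b$. Then (21) says $v^2\le F(\theta_k)$, where

$$F(\theta)=\omega^2\theta^2+2\omega(1-\theta)b-(1-\theta)^2b^2.$$

This function is convex because $b\le\omega$. Furthermore,

$$F(0)\le\frac32b-b^2<\frac{(1+b)^2}4,\qquad F\Big(\frac1{2\omega}\Big)\le\frac14+(2\omega-1)b\le\frac{(1+b)^2}4.$$

Since $0\le\theta_k\le\sigma<1/(2\omega)$, we get $v^2<(1+b)^2/4$, a contradiction.

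*Case 2: $\theta_k<0$.* Take for $a$ the minimizer of $\phi$, so that $\theta=0$ and $e=1-a$. Put $r=\alpha_k-a>0$. Strong convexity gives $-\theta_k=\phi'(\alpha_k)\ge r$. Together with $\phi(\alpha_k)\le\phi(0)$, it also gives $r\le Q$. Thus

$$1-b=\frac{\alpha_k}{1-\theta_k}\le\frac{a+r}{1+r}=1-\frac e{1+r}.$$

Combining this with (20), (21) and $\omega\le2/3$, we have

$$e\le b(1+Q),\qquad Q^2+\tfrac32v^2\le1,\qquad v^2+\big(\tfrac23-e\big)^2\le\tfrac49. \tag{22}$$

By the Cauchy inequality, the second relation gives $Q+\frac32v\le\sqrt{5/2}<\frac85$. Hence $Q\le\frac{17}{20}-\frac34b$, and

$$e\le\tfrac32b+\tfrac7{20}b-\tfrac34b^2<\tfrac32b+\tfrac1{20}.$$

In the same way, the third relation gives $3v+\frac23-e\le\frac23\sqrt{10}$, so

$$e\ge\tfrac32b+\tfrac{13}6-\tfrac23\sqrt{10}>\tfrac32b+\tfrac1{20}.$$

This is again a contradiction.

In each case we used only non-strict inequalities on bounded scalars: $v^2\le F(\theta_k)$ with $\theta_k\in[0,\sigma]$ in Case 1, and (22) in Case 2. These define compact sets on which $1+b-2v$ is positive. It is therefore at least some $\eta>0$ depending only on $\kappa$ and $\sigma$. Since $1-b\ge1/\kappa$ and $\|x_k-x^*\|\le\|g_k\|=1$, identity (19) gives

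$$\|x_{k+1}-x^*\|^2\le(1-\eta/\kappa)\|x_k-x^*\|^2.\qquad\square$$

## 4 Examples with standard trial steps

The cycles of Sect. 3 use specially chosen Wolfe steps. In this section the line search tries a standard first step and accepts it if it satisfies the Wolfe conditions, in either their weak or their strong form. The results are proved directly and involve no computer experiments.

**Example 4.1** Take $\rho=10^{-4}$ and $\sigma=0.8$, as in [7], with first trial $\alpha=1$. For any $n$, let

$$f(u)=\sum_{i=1}^n\Big(\frac{u_i^2}9+2\log\cosh u_i\Big).$$

Since $2\log\cosh u=\log(1+e^{2u})+\log(1+e^{-2u})-\log4$, this is a ridge-regularized logistic loss. It belongs to $\mathcal F_{10}$. Put

$$\Omega=\{u:\ 8.9\le|u_i|\le100\ \text{for all } i\}.$$

*If $x_0\in\Omega$, then NACG, and every version of Algorithm 1 that uses Powell's test, satisfies $\|g_k\|\ge3.97\sqrt n$ for all $k$.*

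*Proof* Suppose that the current point $u$ lies in $\Omega$ and that the direction is $-g$, where $g=g(u)$. Subscripts denote coordinates in this proof. By symmetry assume that all $u_i>0$. Then

$$g_i=\tfrac29u_i+2\tanh u_i\ge3.97.$$

The trial point has $z_i=\frac79u_i-2\tanh u_i\ge4.92$, so

$$0\le\tanh u_i-\tanh z_i\le2e^{-9.84}<1.1\cdot10^{-4}.$$

It follows that $\frac29g_i\le g_i-g_i(z)\le(\frac29+6\cdot10^{-5})g_i$. Hence the slope ratio satisfies $1-\theta=\frac29+\varepsilon$ with $0\le\varepsilon\le6\cdot10^{-5}$. By Lemma 2.1(b) the trial is accepted.

The next point has coordinates

$$u_i^+=-\frac{2\tanh u_i-\varepsilon u_i}{2/9+\varepsilon}\in[-9,-8.96],$$

so it lies in $\Omega$. Its gradient satisfies $-4\le g_i^+<0$, which implies (10). Also $s_i$, $y_i$ and $g_i^+$ are all negative, and

$$\frac{y_i}{s_i}\le\frac29+\frac4{17.8}<\frac12.$$

Thus $s^{\mathrm T}g^+>2y^{\mathrm T}g^+>0$, and (12) gives $\tau=0$. For both kinds of method the next direction is $-g^+$. Induction completes the proof. □

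This function satisfies all the hypotheses of [7, Theorem 3.1], so that theorem is false as stated. To show that reducing $\sigma$ does not remove such failures, we need an interpolation lemma.

**Lemma 4.1** *Let $p_1,\dots,p_N\in\mathbb R^n$, let $H_1,\dots,H_N$ be symmetric positive definite, and let $\ell_1,\dots,\ell_N$ be affine functions with $\ell_i(p_i)>\ell_j(p_i)$ for all $j\ne i$. Then some $f\in C^\infty$ satisfying Assumptions (i) and (ii) has tangent plane $\ell_i$ and Hessian $H_i$ at each $p_i$.*

*Proof* For small $\varepsilon>0$ put

$$q_i(x)=\ell_i(x)-\varepsilon\big(p_i^{\mathrm T}x-\tfrac12\|p_i\|^2\big)+\varepsilon^2\Big(\sqrt{1+\varepsilon^{-2}(x-p_i)^{\mathrm T}(H_i-\varepsilon I)(x-p_i)}-1\Big).$$

These functions are smooth and convex, have bounded first and second derivatives, and tend to $\ell_i$ locally uniformly as $\varepsilon\to0$.

Let $M_\varepsilon$ be the convolution of the maximum function on $\mathbb R^N$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]^N$. It is convex and nondecreasing in each argument, with bounded first and second derivatives. It equals its largest argument when that argument exceeds the others by $2\varepsilon$.

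Hence $f=M_\varepsilon(q_1,\dots,q_N)+\frac\varepsilon2\|x\|^2$ satisfies the assumptions. For small $\varepsilon$ it equals $q_i+\frac\varepsilon2\|x\|^2$ near $p_i$, and this function has the required tangent plane and Hessian. □

**Theorem 4.1** *Let $0<\rho<\sigma<1$ and $\bar\alpha>0$. Let the first trial be always $\bar\alpha$ or always $1/\|d_k\|$. There are $f\in C^\infty(\mathbb R^3)$ satisfying Assumptions (i) and (ii), and a nonempty open set of starting points, for which every version of Algorithm 1 that uses Powell's test has $\inf_k\|g_k\|>0$. The same holds for NACG if $\bar\alpha\ge5$. These conclusions persist under sufficiently small $C^1$ perturbations of $f$.*

*Proof* Choose $\theta\in(\sigma/(1+\sigma),\sigma)$, so that $\sigma(1-\theta)<\min\{\theta,1-\theta\}$. Then choose $\varepsilon>0$ so small that $\nu=4+2\varepsilon^2$ satisfies

$$\nu\le5,\qquad \sigma(1-\theta)\nu<4\min\{\theta,1-\theta\}. \tag{23}$$

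Let $S(u_1,u_2,u_3)=(-u_2,u_1,-u_3)$, an orthogonal map of order four. Define

$$p_k=S^k(\varepsilon,0,1),\qquad v_k=p_{k+1}-p_k,\qquad \hat z_k=p_k+(1-\theta)v_k.$$

The points $p_0,\dots,p_3$ are affinely independent, $\|v_k\|^2=\nu$ and $v_{k+1}^{\mathrm T}v_k=-4$. We prescribe the value $0$ at each $p_k$ and the value $-D$ at each $\hat z_k$, where $D=\sigma(1-\theta)^2\nu$.

At $p_0$ take the tangent plane $\ell(x)=-(1-\theta)v_0^{\mathrm T}(x-p_0)$. For $j=0,1,2,3$, the numbers $v_0^{\mathrm T}(p_j-p_0)$ are $0,\nu,2\varepsilon^2,4$. Hence $\ell(p_j)<0$ for $j\ne0$. Also $v_0^{\mathrm T}(\hat z_j-p_0)\ge4\min\{\theta,1-\theta\}$, so (23) gives $\ell(\hat z_j)<-D$ for all $j$.

At $\hat z_0$ take the affine function $\hat\ell$ with

$$\hat\ell(\hat z_0)=-D,\qquad \nabla\hat\ell^{\mathrm T}v_0=-\theta(1-\theta)\nu,\qquad \hat\ell(p_2)=\hat\ell(p_3)=-M.$$

Then $\hat\ell(p_1)<\hat\ell(p_0)=(\theta-\sigma)(1-\theta)^2\nu<0$. For large $M>0$, also $\hat\ell(\hat z_j)<-D$ for $j\ne0$. Transporting both planes by the powers of $S$ gives eight planes that satisfy the hypothesis of Lemma 4.1.

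Write $g=-(1-\theta)v_k$ and $\hat g$ for the prescribed gradients at $p_k$ and $\hat z_k$, so that $\hat g^{\mathrm T}g=\theta\|g\|^2$. Prescribe the Hessian $(1-\theta)I$ at $p_k$. At $\hat z_k$ prescribe a positive definite $H$ with

$$Hg=\frac{1-\theta}\theta(2\theta g-\hat g).$$

Such a matrix exists because the right-hand side has inner product $(1-\theta)\|g\|^2>0$ with $g$. Let $f$ be given by Lemma 4.1.

From $p_k$, the step $\alpha=1$ along $-g$ reaches $\hat z_k$. It has slope ratio $\theta$ and decreases $f$ by $\sigma\|g\|^2$. So the strong Wolfe conditions hold strictly, and Step 3 returns $p_{k+1}$. Near $(x,\alpha)=(p_k,1)$, Step 3 is the map

$$x^+=x-\frac{\alpha}{1-\Theta}\,g(x),\qquad \Theta=\frac{g(x-\alpha g(x))^{\mathrm T}g(x)}{\|g(x)\|^2}.$$

Differentiating at $(p_k,1)$ gives

$$\|g\|^2\,\mathrm d\Theta=g^{\mathrm T}H(\theta\,\mathrm dx-g\,\mathrm d\alpha)+(1-\theta)(\hat g-2\theta g)^{\mathrm T}\mathrm dx=-(1-\theta)\|g\|^2\,\mathrm d\alpha.$$

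Thus $\alpha/(1-\Theta)$ is stationary. Since $\nabla^2f(p_k)=(1-\theta)I$, it follows that $\mathrm dx^+=0$.

Now divide $f$ by $\bar\alpha$, which changes the trial step from $1$ to $\bar\alpha$. Then replace $f(x)$ by $\lambda^2f(x/\lambda)$, with $\lambda$ chosen so that $\bar\alpha\|g_k\|=1$ on the cycle. Both trial rules now agree on the cycle, and there

$$\frac{|g_{k+1}^{\mathrm T}g_k|}{\|g_{k+1}\|^2}=\frac4\nu>0.2,\qquad \frac{s_k^{\mathrm T}g_{k+1}}{y_k^{\mathrm T}g_{k+1}}=\frac{4\bar\alpha}{(1-\theta)(\nu+4)}.$$

The second ratio exceeds $2$ if $\bar\alpha\ge5$. So each method in the statement takes $d_{k+1}=-g_{k+1}$.

Under either trial rule the iteration map has zero derivative at the four cycle points. For small $r$, it therefore maps the closed ball of radius $r$ about each point into the ball of radius $r/2$ about the next. On these balls the gradient is bounded away from zero, and the Wolfe and restart inequalities remain strict. After a small $C^1$ perturbation of $f$ these inequalities persist, and each ball is still mapped into the next. This proves the theorem. □

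## 5 Conclusions

A Wolfe search protects Andrei's acceleration step only on well-conditioned problems. On uniformly convex functions with Lipschitz gradient, convergence of all gradient-related methods is guaranteed exactly when $\kappa\le1+\sigma^{-2}$. Imposing the three-term form and the Dai–Liao condition does not enlarge this range. For $\kappa\ge\kappa_2$ no direction formula guarantees convergence, and this bound is exact when $\sigma\ge3/4$. A convergence theorem proved for $x_{k+1}=z_k$ therefore cannot be transferred to the accelerated algorithm without further hypotheses.

A simple test removes the difficulty: keep the accelerated point only if its function value is at most $f(z_k)$, and otherwise set $x_{k+1}=z_k$. The decrease obtained by the Wolfe search is then retained, so Zoutendijk's argument applies. The test never rejects the accelerated point on a strictly convex quadratic.

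Two questions remain open. For $\sigma<3/4$, we have only located the largest safe range over all direction rules between $\kappa_1$ and $\kappa_2$. For NACG with $\sigma=0.8$, we have only shown that the exact threshold lies between $41/16$ and $8/3$.
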